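# The Cost of Random Contributions under S-shaped Utility and a Value at Risk Constraint: a Half-Career Threshold for Defined Contribution Pension Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we add a bounded random part of size $\eta$ to the contribution rate in the defined contribution (DC) pension model of Dong and Zheng (2020). The model has a Black–Scholes market, S-shaped utility, cone and Value-at-Risk (VaR) constraints, and nonnegative wealth at the retirement time $T$. We determine the utility loss, as $\eta\to0$, relative to deterministic contributions of the same market value. If the random part is independent of the market and its total becomes known at time $t_*>0$, the loss is $\eta^{\min\{2,T/t_*\}+o(1)}$. For a single announcement, under a growth condition and a nondegeneracy condition, we find the leading term, which involves a variance before $T/2$ and an entropy integral between $T/2$ and $T$. If the random part, possibly correlated with the market, is Hölder continuous in mean at $T$ and can stop at any time for unhedgeable reasons, the loss is $(\mathcal C+o(1))\eta/\log(1/\eta)$ with an explicit $\mathcal C$. In this last case, pooling identically distributed members who are independent of each other and of the market does not remove the loss.

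**2020 MSC:** 91G10, 93E20

**Keywords:** S-shaped utility, value-at-risk constraint, unhedgeable contributions, small risk asymptotics, defined contribution pension plan

## 1 Introduction

A loss-averse investor in the sense of Kahneman and Tversky (1979) accepts zero terminal wealth in sufficiently bad market states, see Berkelaar et al. (2004). A VaR constraint, as in Basak and Shapiro (2001), limits the probability of such states. Dong and Zheng (2020) combine the two features for a DC pension fund whose portfolio is restricted to a closed convex cone, and obtain the optimal terminal wealth explicitly. It has a probability mass at zero whenever the permitted shortfall probability is positive.

Their contribution rate is deterministic, on the grounds that individual fluctuations average out in a large fund. This lets the manager borrow against all future contributions. Other work keeps the market complete by assuming that contributions are spanned, see for example Feng et al. (2026), while Cairns et al. (2006) treat unhedgeable salary risk under power utility. We ask how accurate the deterministic approximation is for a manager who plans, with positive probability, to lose everything.

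The classical answer is that an unhedgeable risk of size $\eta$ costs order $\eta^2$ beyond its marginal price. Henderson (2002) obtains such an expansion for power utility, and Kramkov and Sîrbu (2006) for utilities whose relative risk aversion is bounded away from zero and infinity. Anthropelos et al. (2026) go to higher order for logarithmic utility. Larsen et al. (2020) compute directional derivatives in the presence of an unspanned endowment. Segal and Spivak (1990) show that a kink in preferences makes a static risk cost order $\eta$. None of these results determines the order of the loss in the present model.

We show that every exponent between 1 and 2 occurs. For a risk independent of the market, the exponent is $\min\{2,T/t_*\}$, where $t_*$ is the time at which the risk is fully resolved. The explanation is that optimal total wealth at time $t$ lies below $\eta$ with probability $\eta^{(T-t)/t+o(1)}$. In those states a risk of size $\eta$ is not small and costs nearly $\eta$. The product exceeds $\eta^2$ in the second half of the career. When contributions can stop at any time up to retirement, the loss is of order $\eta/\log(1/\eta)$, and its leading coefficient does not involve their variance.

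The main contribution of this paper is this threshold, together with exact leading terms on both sides of it and at retirement. To our knowledge these are new, also when the VaR constraint is not binding. We use concavification as in Carpenter (2000) and Reichlin (2013), and the decreasing dual multiplier of He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998). That a possible loss of income acts as a borrowing limit is known from Aiyagari (1994) and Carroll (1997).

Section 2 formulates the problem and removes the VaR constraint. Section 3 gives estimates for a fixed Lagrange multiplier. Section 4 states and proves the main results, Theorems 4.1–4.3. Section 5 applies them to a fund with many members, and Section 6 concludes. The appendix shows that there is no duality gap.

## 2 The investment problem with random contributions

Let $W$ be an $n$-dimensional Brownian motion and $(\mathcal G_t)$ a right-continuous filtration independent of $W$, with $\mathcal G_0$ trivial. The manager's information $\mathcal F_t$ is the completion of $\mathcal F^W_t\vee\mathcal G_t$. The interest rate $r$, the nonsingular volatility matrix $\sigma$ and the market price of risk $\xi$ are constant.

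Contributions arrive at the rate $c(t)+\eta\Gamma(t)$, where $c$ is deterministic and integrable, and $\Gamma$ is progressively measurable with values in $[0,1]$. We call $\Gamma$ *independent* if it is progressively measurable for $(\mathcal G_t)$. If $\pi(t)$ is the vector of amounts held in the risky assets, then

$$dX^\pi(t)=\big(rX^\pi(t)+\pi^\top(t)\sigma\xi+c(t)+\eta\Gamma(t)\big)dt+\pi^\top(t)\sigma\,dW(t),\qquad X^\pi(0)=x_0.$$

We express all amounts in time-$T$ money. Put $x=e^{rT}x_0+\int_0^Te^{r(T-s)}c(s)ds$ and

$$G^\pi(t)=\int_0^te^{r(T-s)}\pi^\top(s)\sigma\,(dW(s)+\xi ds),\qquad m(t)=\int_0^te^{r(T-s)}\Gamma(s)ds.$$

Then $X^\pi(T)=x+G^\pi(T)+\eta\Xi$, where $\Xi=m(T)$ lies between $0$ and $b=\int_0^Te^{rs}ds$.

**Definition 2.1.** Let $K$ be a closed convex cone. A progressively measurable $K$-valued process $\pi$ is admissible, written $\pi\in\mathcal A$, if $E\int_0^T\|\pi\|^2dt<\infty$ and $X^\pi(T)\ge0$ a.s.

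The utility has a reference point $\theta>0$:

$$U(w)=-U_2(\theta-w)\quad(0\le w<\theta),\qquad U(w)=U_1(w-\theta)\quad(w\ge\theta).$$

As in Dong and Zheng (2020), $U_1,U_2$ are continuous, strictly increasing, strictly concave and $C^1$ on $(0,\infty)$. They satisfy $U_i(0)=0$, $U_i'(0+)=\infty$, $U_1(\infty)=\infty$, $U_1'(\infty)=0$ and $\lim_{w\to\infty}wU_1'(w)/U_1(w)<1$. The last condition implies that $I_1=(U_1')^{-1}$ grows at most like a negative power at zero. For $L>0$ and $0<\varepsilon<1$, the value of the problem is

$$\mathcal V_\eta(x)=\sup\big\{E[U(X^\pi(T))]:\ \pi\in\mathcal A,\ P(X^\pi(T)\ge L)\ge1-\varepsilon\big\}.\tag{2.1}$$

Let $\hat\xi$ be the projection of $\xi$ on $\sigma^\top K$, and assume $a=\|\hat\xi\|>0$. Define

$$B(t)=\hat\xi^\top W(t)/a+at,\qquad H(t)=e^{-aB(t)+a^2t/2},\qquad dQ=H(T)\,dP.$$

Thus $e^{-rt}H(t)$ is the minimal pricing kernel and $B$ is a $Q$-Brownian motion. We assume strict feasibility throughout:

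$$x>L\,Q(H(T)<H^*),\qquad\text{where }P(H(T)>H^*)=\varepsilon.\tag{2.2}$$

Put $M(t)=E^Q[\Xi\mid\mathcal F_t]$ and $x_\eta=x+\eta M(0)$. The object of this paper is the loss

$$\Delta(\eta)=\mathcal V_0(x_\eta)-\mathcal V_\eta(x).$$

For independent $\Gamma$, this is the error made by replacing the contribution rate with its mean.

We use two properties of the cone. First, $\pi^\top\sigma(\xi-\hat\xi)\le0$ on $K$, so $G^\pi$ is a $Q$-supermartingale, also in the filtration $\mathcal F_t\vee\mathcal G_T$. Hence

$$Z^\pi(t):=x+G^\pi(t)+\eta E^Q[\Xi\mid\mathcal F_t\vee\mathcal G_T]\ \ge\ E^Q[X^\pi(T)\mid\mathcal F_t\vee\mathcal G_T]\ \ge\ 0,\tag{2.3}$$

and $E^Q[Z^\pi(t)]\le x_\eta$. Second, nonnegative multiples of $(\sigma^\top)^{-1}\hat\xi\in K$ give $dG^\pi=\phi\,dB$ for any $\phi\ge0$. So a claim which, given $\mathcal F_t$, is a nondecreasing function of a later increment of $B$ can be replicated from its conditional $Q$-mean.

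For $\lambda\ge0$, let $U_\lambda=U+\lambda1_{[L,\infty)}$ and let $U_\lambda^c$ be its concave envelope. Put

$$V_\lambda(k)=\sup_{w\ge0}\{U_\lambda(w)-wk\},\qquad \bar y_\lambda=\sup_{w>0}\frac{U_\lambda(w)-U(0)}w,\qquad w_0=\min\{L,\theta\}.$$

The number $\bar y_\lambda$ is continuous in $\lambda$. Propositions 3.1–3.3 of Dong and Zheng (2020) give the envelope and the nonincreasing maximizer $g_\lambda=-V_\lambda'$ explicitly. We need the following consequences.

- We have $g_\lambda=0$ on $(\bar y_\lambda,\infty)$, and $w_0\le g_\lambda\le\max\{L,\theta+I_1\}$ on $(0,\bar y_\lambda)$.
- We have $g_\lambda=\theta+I_1$ on an interval $(0,k_0)$ that does not depend on $\lambda$.
- The envelope replaces finitely many arcs of $U_\lambda$ by chords. It is $\bar y_\lambda$-Lipschitz and equals $U(0)+\bar y_\lambda w$ on $[0,w_0]$.

By their Theorem 4.1, there is a pair $(\lambda^*,y_0)$ such that $X^*=g_{\lambda^*}(y_0H(T))$ has $Q$-mean $x$, satisfies the VaR constraint with complementary slackness, and attains $\mathcal V_0(x)$. Consequently $\mathcal V_0(x)$ is the minimum of the convex function

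$$\Psi(\lambda,y)=E[V_\lambda(yH(T))]+xy-\lambda(1-\varepsilon),\qquad \lambda\ge0,\ y>0.$$

Write $\mathcal U_\eta(\lambda)=\sup_{\pi\in\mathcal A}E[U^c_\lambda(X^\pi(T))]$ and

$$\Lambda_\eta(\lambda,y)=E[V_\lambda(yH(T))]+x_\eta y-\mathcal U_\eta(\lambda)\ \ge0.$$

**Lemma 2.2.** *We have $\mathcal V_\eta(x)=\min_{\lambda\ge0}\{\mathcal U_\eta(\lambda)-\lambda(1-\varepsilon)\}$.*

*Proof.* See Appendix. □

We call $(\lambda,y)$ the *lower pair* if it is the pair of Dong and Zheng for the capital $x_\eta$. We call it an *upper pair* if $\lambda$ attains the minimum in Lemma 2.2 and $x\le E^Q[g_\lambda(yH(T))]\le x+b\eta$. This price decreases continuously from $\infty$ to $0$ in $y$, so an upper pair with price exactly $x$ exists.

**Lemma 2.3.** *We have $\Delta(\eta)\ge\Lambda_\eta(\lambda,y)$ for the lower pair and $\Delta(\eta)\le\Lambda_\eta(\lambda,y)$ for every upper pair. For pairs of either kind, uniformly in $\Gamma$ and $(\mathcal G_t)$ as $\eta\to0$,*

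$$(\lambda,y)\to(\lambda^*,y_0),\qquad \bar y_\lambda/y=\bar y_{\lambda^*}/y_0+O(\sqrt\eta).\tag{2.4}$$

*Proof.* The two inequalities follow from Lemma 2.2 and the identity $\mathcal V_0(x_\eta)=\min\{\Psi(\lambda,y)+(x_\eta-x)y\}$.

Since $X^*$ is feasible, every $(\lambda,y)$ satisfies

$$\Psi(\lambda,y)-\mathcal V_0(x)\ge E\big[V_\lambda(yH(T))+yH(T)X^*-U_\lambda(X^*)\big],\tag{2.5}$$

and the integrand is nonnegative. So any minimizer of $\Psi$ has $g_\lambda(yH(T))=X^*$ a.s. Small values of $H(T)$ give $y=y_0$. Then $V_\lambda-V_{\lambda^*}$ is constant. It equals $0$ for large arguments and $\lambda-\lambda^*$ for small ones, so the minimizer is unique. By convexity and continuity, $\Psi(\lambda,y)\to\mathcal V_0(x)$ therefore forces $(\lambda,y)\to(\lambda^*,y_0)$.

The lower pair satisfies $\Psi(\lambda,y)\le\mathcal V_0(x_\eta)\le\mathcal V_0(x)+y_0b\eta$. For an upper pair, let $y'\ge y$ correspond to the price $x$. The manager may ignore the random contributions, so

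$$\Psi(\lambda,y')\le\mathcal U_\eta(\lambda)-\lambda(1-\varepsilon)=\mathcal V_\eta(x)\le\mathcal V_0(x)+y_0b\eta.$$

Also $|\partial_y\Psi|\le b\eta$ on $[y,y']$. In both cases, then, $\Psi(\lambda,y)=\mathcal V_0(x)+O(\eta)$, which gives the convergence.

Finally, when $H(T)$ lies between $\bar y_\lambda/y$ and $\bar y_{\lambda^*}/y_0$, the integrand in (2.5) is at least $w_0|yH(T)-\bar y_\lambda|$. As $H(T)$ has a positive continuous density, the squared distance between these two thresholds is $O(\eta)$. □

## 3 Estimates for a fixed Lagrange multiplier

In this section $(\lambda,y)$ ranges over a compact subset of $[0,\infty)\times(0,\infty)$. The positive constants $C,c_0$ are uniform on that set and may change from line to line. We drop the subscript $\lambda$, and write $\tau=T-t$ and $Y(t)=yH(t)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

For $t<T$ define

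$$v(t,k)=E[V(kH(T)/H(t))],\qquad F=-v_k,\qquad u(t,w)=\inf_{k>0}\{v(t,k)+wk\}.$$

The claim $g(kH(T)/H(t))$ has price $w=F(t,k)$ and expected utility $u(t,w)$ for $U^c$. Moreover $u_w(t,w)=k$ and $u(t,0)=U(0)$. Put

$$D(t,w,k)=v(t,k)+wk-u(t,w)=\int_{F(t,k)}^w\big(k-u_w(t,z)\big)dz\ \ge0.$$

For every $\mathcal F_t\vee\mathcal G_T$-measurable $Z\ge0$ with finite $Q$-mean,

$$E[u(t,Z)]=v(0,y)+yE^Q[Z]-E[D(t,Z,Y(t))].\tag{3.1}$$

The strategies constructed below satisfy $\int_0^T\|\pi\|^2dt<\infty$ a.s. and $x+G^\pi(t)+\eta\Xi\ge0$ for all $t$. Stopping when this integral reaches a large level makes them admissible. By Fatou's lemma they may therefore be used to bound $\mathcal U_\eta$ from below.

We measure the dual state in standard deviations from the ruin threshold:

$$\beta(t,h)=\bar y\,e^{ah\sqrt\tau-a^2\tau/2},\qquad f(t,h)=F(t,\beta(t,h)).$$

Then $Y(t)=\beta(t,h(t))$, where

$$h(t)=\frac{q-B(t)}{\sqrt\tau},\qquad q=\frac1a\log\frac y{\bar y}+\frac{aT}2.\tag{3.2}$$

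Under $Q$, $h(t)$ is normal with mean $q/\sqrt\tau$ and variance $1/\gamma$, where $\gamma=\tau/t$.

**Lemma 3.1.** *The following hold uniformly in $t<T$.*

*(a) For all $h$, $-f_h\ge w_0\varphi(h)$ and $f\ge w_0\bar\Phi(h)$.*

*(b) For $h\ge0$, $-f_h\le C\varphi(h)$ and $f\le C\bar\Phi(h)$.*

*(c) For $h,w\ge0$, $u(t,w)-U(0)\le\beta(t,h)\big(w+C\bar\Phi(h)\big)$.*

*Proof.* Let $\mu$ be the Stieltjes measure of $s\mapsto g(\bar ye^{-as})$. It is carried by $[0,\infty)$, with $\mu\{0\}\ge w_0$ and $\mu[0,s]\le Ce^{Cs}$. We have $f=\int\bar\Phi(h+s/\sqrt\tau)\mu(ds)$, and so

$$-f_h(t,h)=\int\varphi(h+s/\sqrt\tau)\,\mu(ds)=\varphi(h)\int e^{-hs/\sqrt\tau-s^2/(2\tau)}\mu(ds).\tag{3.3}$$

This gives (a) and (b). Next,

$$v(t,\beta(t,h))-U(0)=a\sqrt\tau\int_h^\infty f(t,z)\beta(t,z)\,dz.\tag{3.4}$$

For $h,s\ge0$ we have $\bar\Phi(h+s)\le e^{-s^2/2}\bar\Phi(h)$. By (b), the right side of (3.4) is thus at most $C\beta(t,h)\bar\Phi(h)$, which gives (c). □

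Define $h'<h$ by $f(t,h')=f(t,h)+b\eta$. For $k=\beta(t,h)$ and $F(t,k)\le w\le F(t,k)+b\eta$, the integral form of $D$ gives

$$D(t,w,k)\le b\eta\,k\min\{1,a\sqrt\tau\,(h-h')\}.\tag{3.5}$$

**Proposition 3.2.** *Let $0<t<T$.*

*(a) We have $\Lambda_\eta(\lambda,y)\ge\inf_{\pi\in\mathcal A}E[D(t,Z^\pi(t),Y(t))]$.*

*(b) If $F(0,y)=x$ and $Z=F(t,Y(t))+\eta M(t)$, then, with $C$ independent of $t$,*

$$v(0,y)+x_\eta y-E[u(t,Z)]\le C\eta\,E^Q\Big[\min\Big\{1,\frac\eta{\varphi(|h(t)|+1)}\Big\}\Big].$$

*Proof.* Fenchel's inequality and (2.3) give $E[U^c(X^\pi(T))\mid\mathcal F_t\vee\mathcal G_T]\le u(t,Z^\pi(t))$. Then (3.1) gives (a).

If $b\eta\le w_0\varphi(|h|+1)$, Lemma 3.1(a) gives $h-h'\le b\eta/(w_0\varphi(|h|+1))$. Otherwise we bound the minimum in (3.5) by 1. Since $E^Q[Z]=x_\eta$, part (b) follows from (3.1). □

For contributions that stay uncertain until retirement we use two conditions.

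**(A1)** For every $t<T$ and $\delta>0$, almost surely
$$P\big(E^Q[\Xi-m(t)\mid\mathcal F_t\vee\mathcal G_T]<\delta\ \big|\ \mathcal F_t\big)>0.$$

**(A2)** There are $C_0,\kappa>0$ with $E|\Gamma(T)-\Gamma(t)|\le C_0(T-t)^\kappa$ for all $t$.

Condition (A1) says that events outside the market can, at any time, practically end the random contributions. Let

$$R(t)=x+G^\pi(t)+\eta m(t)$$

be total wealth excluding random contributions not yet received.

**Proposition 3.3.** *Assume (A1). If $h\ge0$ and $\beta(0,h)\ge y$, then for every $\eta>0$,*

$$\Lambda_\eta(\lambda,y)\ge\eta E\int_0^T\big(Y(t)-\beta(t,h)\big)^+dm(t)-C\bar\Phi(h).$$

*Proof.* Let $\pi\in\mathcal A$. By (2.3), (A1) and continuity, $R\ge0$. Put

$$A(t)=\min\Big\{1,\min_{s\le t}\frac{\beta(s,h)}{Y(s)}\Big\},\qquad\hat Y=AY.$$

Since $A$ is nonincreasing, $\hat YR-\eta\int\hat Ydm$ is a local supermartingale. Localization and Fatou's lemma give

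$$E[\hat Y(T)X^\pi(T)]\le xy+\eta E\int_0^T\hat Ydm=x_\eta y-\eta E\int_0^T(Y-\hat Y)\,dm.$$

The process $A$ decreases only when $\hat Y(t)=\beta(t,h)$. The function $v$ is bounded below and solves $v_t+\frac12a^2k^2v_{kk}=0$. Itô's formula, Fatou's lemma and Lemma 3.1(b) yield

$$E[V(\hat Y(T))]\le v(0,y)+E\int_0^Tf(t,h)Y(t)(-dA(t))\le v(0,y)+Cy\bar\Phi(h).$$

Add the two inequalities, and use $U^c(w)\le V(k)+wk$ and $Y-\hat Y\ge(Y-\beta)^+$. □

From now on $\ell=\log(1/\eta)$ and $h_\pm=\sqrt{2\ell}\pm1$. For small $\eta$,

$$\bar\Phi(h_+)\le\eta e^{-\sqrt\ell},\qquad\bar\Phi(h_-)\ge\eta e^{\sqrt\ell}.\tag{3.6}$$

**Proposition 3.4.** *Assume (A2) and $F(0,y)=x$. Put $t_0=T-(\log\ell)^2/\ell$ and $\bar Y=e^{2a\sqrt{T-t_0}}\max_{[t_0,T]}Y$. Then*

$$\Lambda_\eta(\lambda,y)\le\eta E\int_{t_0}^T\big(\bar Y-\beta(t,h_-)\big)^+dm(t)+o(\eta/\ell).$$

*The error bound depends on $\Gamma$ only through $C_0$ and $\kappa$.*

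*Proof.* We construct a strategy in three stages.

*Stage 1.* Up to $t_0$, replicate $g(Y(T))$ and ignore the random contributions. Let $Z=F(t_0,Y(t_0))+\eta M(t_0)$. Splitting at $|h(t_0)|=\sqrt\ell$ in Proposition 3.2(b) gives

$$v(0,y)+x_\eta y-E[u(t_0,Z)]\le C\eta\big(\eta^{1/3}+Q(|q-B(t_0)|>\log\ell)\big)=o(\eta/\ell).\tag{3.7}$$

*Stage 2.* Choose the $\mathcal F_{t_0}$-measurable $\vartheta\in(0,1]$ with $F(t_0,\vartheta Y(t_0))=Z$, and follow the hedge of $\hat X(t)=F(t,\vartheta Y(t))$. Then

$$R(t)=\hat X(t)-\eta\big(M(t_0)-m(t)\big),\qquad R(t_0)>0.$$

Stop at the first zero $\rho$ of $R$, with $\rho=T$ if there is none. With $u(T,\cdot)=U^c$, the process $u(t,\hat X(t))$ is a martingale, so $E[u(\rho,\hat X(\rho))]=E[u(t_0,Z)]$.

On $\{\rho=T\}$ we have $X^\pi(T)\ge0$ and

$$U^c(\hat X(T))-U^c(X^\pi(T))\le\bar y\eta|\Xi-M(t_0)|.\tag{3.8}$$

On $\{\rho<T\}$ we have $w_0\bar\Phi(h(\rho))\le F(\rho,Y(\rho))\le\hat X(\rho)\le b\eta$. By (3.6) this implies $h(\rho)\ge h_-$, and hence $\beta(\rho,h_+)\le\bar Y$. Lemma 3.1(c) gives

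$$u(\rho,\hat X(\rho))-U(0)\le\bar Y\big(\eta(\Xi-m(\rho))+\eta|\Xi-M(t_0)|+C\bar\Phi(h_+)\big).\tag{3.9}$$

*Stage 3.* Fix a partition of $[t_0,T]$. After $\rho$, at each partition point $t<T$, spend the newly received random contributions on the digital claim paying 1 when $B(T)-B(t)>h_-\sqrt\tau$. Keep the last instalment in cash.

Each digital has price $\bar\Phi(h_-)$. Terminal wealth therefore lies in $[0,b\eta/\bar\Phi(h_-)]\subset[0,w_0]$, where $U^c$ is linear with slope $\bar y$. When the digital pays, $H(t)/H(T)\ge\beta(t,h_-)/\bar y$. So each unit spent at $t$ adds at least $\beta(t,h_-)$ to expected utility. As the mesh tends to zero, the lower limit of $E[(U^c(X^\pi(T))-U(0))1_{\{\rho<T\}}]$ is at least $\eta E\int_\rho^T\beta(t,h_-)dm(t)$.

Together with (3.6)–(3.9), this gives the stated bound up to the additional term

$$\eta E\big[(\bar y+\bar Y)|\Xi-M(t_0)|\big].$$

To estimate it, put $N=\int_{t_0}^Te^{r(T-s)}(\Gamma(s)-\Gamma(t_0))ds$, so that $\Xi-M(t_0)=N-E^Q[N\mid\mathcal F_{t_0}]$. Boundedness of $\Gamma$ and (A2) give $E[N^2]\le C(T-t_0)^{2+\kappa}$. By the Cauchy–Schwarz inequality, the additional term is at most $C\eta(T-t_0)^{1+\kappa/2}=o(\eta/\ell)$. □

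## 4 The loss in the constrained problem (2.1)

In the statements of this section, $v,F,Y,\bar y$ refer to the pair $(\lambda^*,y_0)$, and $X^*(t)=F(t,Y(t))$ is the optimal total wealth for $\eta=0$. In the proofs they refer to the lower or upper pair in use. By Lemma 2.3, the estimates of Section 3 apply uniformly to these pairs.

**Theorem 4.1.** *Assume that $\Gamma$ is independent and $\Xi$ is not constant. Let $t_*=\inf\{t:\Xi\text{ is }\mathcal G_t\text{-measurable}\}\in(0,T]$. Then*

$$\lim_{\eta\to0}\frac{\log\Delta(\eta)}{\log\eta}=\min\Big\{2,\frac T{t_*}\Big\}.$$

*If $t_*<T/2$, then $\Delta(\eta)/\eta^2$ stays between two positive constants as $\eta\to0$.*

*Proof.* We begin with the upper bound. If $t_*=T$, then $\Delta(\eta)\le\mathcal V_0(x_\eta)-\mathcal V_0(x)\le y_0b\eta$.

If $t=t_*<T$, then $M(t)=\Xi$. Take an upper pair with $F(0,y)=x$. By following $F(s,Y(s))$ up to $t$ and then reoptimizing, the manager attains $E[u(t,Z)]$, with $Z$ as in Proposition 3.2(b). Hence, for $0<p\le1$,

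$$\Delta(\eta)\le C\eta^{1+p}E^Q\big[\varphi(|h(t)|+1)^{-p}\big].$$

By (3.2) the expectation is bounded when $p<\gamma=T/t_*-1$. This proves the upper bound, and $p=1$ is allowed if $t_*<T/2$.

For the lower bound, take the lower pair and fix $0<t<t_*$. The conditional variance of the bounded variable $\Xi$ given $\mathcal G_t$ is not a.s. zero. So there are $\delta>0$ and an event $\Omega_0\in\mathcal G_t$ of positive probability on which every interval of length $2\delta$ has conditional $\Xi$-probability at most $1-\delta$.

Now $Z^\pi(t)=x+G^\pi(t)+\eta\Xi$, and $G^\pi(t)$ is $\mathcal F_t$-measurable. By independence and Proposition 3.2(a),

$$\Delta(\eta)\ge\delta P(\Omega_0)E[\underline D(Y(t))],\qquad\underline D(k)=\inf\{D(t,w,k):w\ge0,\ |w-F(t,k)|\ge\delta\eta\}.$$

At the point $w=f(t,h)$ we have $D_{ww}=a\sqrt\tau\beta(t,h)/(-f_h(t,h))$. Lemma 3.1 therefore gives $\underline D(\beta(t,h))\ge c_0\eta^2$ for $1\le h\le2$ and small $\eta$. Thus $\Delta(\eta)\ge c_0\eta^2$.

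Next let $k=\beta(t,h)$ with $h\ge h_++1$. For small $\eta$, (3.6) gives $F(t,k)\le f(t,h_+)\le\delta\eta/2$. Every $w$ in the infimum is then at least $\delta\eta$, and

$$\underline D(k)\ge\int_{\delta\eta/2}^{\delta\eta}\big(k-u_w(t,z)\big)dz\ge\frac{\delta\eta}2\,k\,\big(1-e^{-a\sqrt\tau}\big).$$

It follows that $\Delta(\eta)\ge c_0\eta\,Q(h(t)\ge h_++1)=\eta^{T/t+o(1)}$. Let $t\uparrow t_*$. □

We next find the leading term for a *single announcement* at $t\in(0,T)$. This means that $\Gamma$ is independent, $\mathcal G_s$ is trivial for $s<t$, and $\Xi$ is $\mathcal G_t$-measurable and not constant. Define

$$\mathcal E(z,w)=z\log\frac zw-z+w,\qquad\psi(w)=\inf\big\{E[\mathcal E(j+\Xi,w)]:j\in\mathbb R,\ j+\Xi\ge0\text{ a.s.}\big\}.$$

**Theorem 4.2.** *Consider a single announcement at $t$, and assume $\liminf_{k\downarrow0}(I_1(k/2)-I_1(k))>0$.*

*(i) We have*

$$\lim_{\eta\to0}\frac{\Delta(\eta)}{\eta^2}=\frac12\operatorname{Var}(\Xi)\,E\Big[\frac1{v_{kk}(t,Y(t))}\Big].$$

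*The limit is finite if and only if $t<T/2$, or $t=T/2$ and $Q(X^*=0)<1/2$.*

*(ii) Let $t>T/2$, and assume that $(U_{\lambda^*}(w)-U(0))/w$ has a unique maximizer on $(0,\infty)$. With $\gamma=(T-t)/t$,*

$$\Delta(\eta)\sim y_0a\sqrt{\frac{T-t}{2\log(1/\eta)}}\ \eta\,Q(X^*(t)\le\eta)\ \gamma\int_0^\infty\psi(w)w^{\gamma-1}dw,$$

*and the integral is positive and finite.*

The growth condition holds when $U_1$ is a power function. The uniqueness condition excludes only the borderline cases in which the first chord of $U^c_{\lambda^*}$ touches $U_{\lambda^*}$ at two positive points.

*Proof.* Put

$$d_\eta(k)=\min\big\{E[D(t,w+\eta\Xi,k)]:w+\eta\Xi\ge0\text{ a.s.}\big\}.$$

By continuity $G^\pi(t)$ is $\mathcal F^W_t$-measurable. Proposition 3.2(a) thus gives $\Delta(\eta)\ge E[d_\eta(Y(t))]$ for the lower pair.

The minimizer $w_\eta(k)$ is unique, continuous and nonincreasing, and lies in $[F(t,k)-b\eta,F(t,k)]$. Hence some upper pair has $E^Q[w_\eta(Y(t))]=x$. Replicating this claim and reoptimizing at $t$ gives, by (3.1), $\Delta(\eta)\le E[d_\eta(Y(t))]$ for that pair. It remains to evaluate, for pairs satisfying (2.4),

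$$E[d_\eta(Y(t))]=y\int\frac{d_\eta(\beta(t,h))}{\beta(t,h)}\,p(h)\,dh,\tag{4.1}$$

where $p$ is the $Q$-density of $h(t)$.

The growth condition gives $\mu[s,s+C]\ge c_0$ for all $s\ge0$. By (3.3), $-f_h\ge c_0$ for $h\le0$, with a constant that may now depend on $t$. Together with Lemma 3.1(a) and (3.5), this gives

$$h-h'\le\frac{C\eta}{\varphi(h\vee0)},\qquad\frac{d_\eta(\beta(t,h))}{\beta(t,h)}\le\frac{C\eta^2}{\varphi(h\vee0)}.\tag{4.2}$$

(i) Since $|V_\lambda-V_{\lambda^*}|\le|\lambda-\lambda^*|$, the functions $v_{kk}(t,\cdot)$ converge locally uniformly. Taylor's formula gives $d_\eta(k)/\eta^2\to\operatorname{Var}(\Xi)/(2v_{kk}(t,k))$, locally uniformly in $k$.

The integral $\int p(h)/\varphi(h\vee0)\,dh$ is finite exactly when $\gamma>1$, or $\gamma=1$ and $q<0$. At $(\lambda^*,y_0)$ we have $Q(X^*=0)=Q(B(T)<q)$, so these are the stated cases. In them, (4.2) justifies dominated convergence in (4.1). In the other cases, Lemma 3.1(b) gives $1/v_{kk}\ge c_0\beta/\varphi(h)$ for $h\ge0$. The expectation in (i) is then infinite, and Fatou's lemma applies.

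(ii) Let $J$ be the unique maximizer. As $\lambda\to\lambda^*$ and $s\downarrow0$, every limit point of $\mu[0,s]$ is a positive maximizer of $U_{\lambda^*}(w)-\bar y_{\lambda^*}w$, so it equals $J$. By (3.3), $f(t,h)\sim J\bar\Phi(h)$ as $h\to\infty$ and $\lambda\to\lambda^*$ jointly.

Define $h_\eta\sim\sqrt{2\ell}$ by $J\bar\Phi(h_\eta)=\eta$, and substitute $h=h_\eta+s/h_\eta$. For fixed $s$, we have $f(t,h)/\eta\to w:=e^{-s}$. Consider the convex function

$$z\mapsto\frac{h_\eta\,D(t,\eta z,\beta(t,h))}{\eta a\sqrt\tau\,\beta(t,h)},\qquad z\ge0.$$

It vanishes at $f(t,h)/\eta$. The solution $\tilde h$ of $f(t,\tilde h)=\eta z$ satisfies $h_\eta(h-\tilde h)\to\log(z/w)$, so its derivative tends to $\log(z/w)$. By (3.4), its value at zero tends to $w$. It therefore converges to $\mathcal E(z,w)$ uniformly on bounded subsets of $[0,\infty)$. The scaled minimizers $w_\eta/\eta$ are bounded, so

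$$\tilde d_\eta(s):=\frac{h_\eta\,d_\eta(\beta(t,h))}{\eta a\sqrt\tau\,\beta(t,h)}\to\psi(e^{-s}),\qquad\frac{p(h)}{p(h_\eta)}\to e^{-\gamma s}.$$

We check that the product is dominated. For $s\ge0$, monotonicity of $h'$ in $h$ and (4.2) give $h'\ge h_\eta-C/h_\eta$. By (3.5), the product is at most $C(1+s)e^{-\gamma s/2}$. For $0\le h\le h_\eta$, the bound (4.2) and the inequality $h_\eta^2-h^2\ge|s|$ show that, for small $\eta$, it is at most

$$C\exp\Big(-\frac{1-\gamma}2(h_\eta^2-h^2)+C(h_\eta-h)\Big)\le Ce^{-(1-\gamma)|s|/4}.$$

The region $h<0$ contributes $O(\eta^2)$ to (4.1), which is negligible because $\gamma<1$. Hence

$$E[d_\eta(Y(t))]\sim y_0\,\frac{\eta a\sqrt\tau}{h_\eta}\,\frac{p(h_\eta)}{h_\eta}\int_{\mathbb R}\psi(e^{-s})e^{-\gamma s}ds.$$

The integral is finite by the domination, and positive because $\Xi$ is not constant. By (2.4), $q$ differs from its limit by $O(\sqrt\eta)$. We may thus evaluate $p(h_\eta)$ at $(\lambda^*,y_0)$, where

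$$p(h_\eta)/h_\eta\sim\gamma\,Q(h(t)>h_\eta)\sim\gamma\,Q(X^*(t)\le\eta).$$

The substitution $w=e^{-s}$ completes the proof. □

The last theorem does not require independence.

**Theorem 4.3.** *Assume (A1) and (A2). Then*

$$\lim_{\eta\to0}\frac{\log(1/\eta)}\eta\,\Delta(\eta)=\mathcal C:=\frac1{2a^2}E\Big[\Gamma(T)\int_{\bar y}^{Y(T)\vee\bar y}\Big(\log\frac k{\bar y}\Big)^2dk\Big].$$

*The constant is positive if and only if $P(\Gamma(T)>0,\ X^*=0)>0$.*

*Proof.* Apply Proposition 3.3 with $h=h_+$ to the lower pair, and Proposition 3.4 to an upper pair with $F(0,y)=x$. Both error terms are $o(\eta/\ell)$.

In the two integrals substitute $t=T-s/\ell$. Then $\beta(t,h_\pm)\to\bar ye^{a\sqrt{2s}}$ and $\beta(t,h_\pm)\ge c_0e^{a\sqrt{2s}}$. Both $Y(t)$ and $\bar Y$ converge to $Y(T)$ in $L^2$, and $\Gamma(t)\to\Gamma(T)$ in $L^2$ by (A2). The inequality $(k-\beta)^+\le k^2/\beta$ bounds the expected integrands by $Ce^{-a\sqrt{2s}}$. After multiplication by $\ell/\eta$, both bounds therefore converge to

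$$\int_0^\infty E\big[\Gamma(T)\big(Y(T)-\bar ye^{a\sqrt{2s}}\big)^+\big]ds.$$

This equals $\mathcal C$ by Fubini's theorem. Finally, $\{Y(T)>\bar y\}=\{X^*=0\}$ a.s. □

**Remark 4.4.** Conditions (A1) and (A2) hold for an independent irreducible finite-state Markov chain that has $0$ among its states, observed in its own filtration.

They also hold for the market-related rate $\Gamma(t)=\chi(\varrho W_1(t)+\sqrt{1-\varrho^2}\,W^\perp(t))$. Here $W^\perp$ is a Brownian motion generating $(\mathcal G_t)$, $|\varrho|<1$, and $\chi:\mathbb R\to[0,1]$ is Lipschitz with $\chi(-\infty)=0$. For (A1), note that with positive conditional probability $W^\perp$ falls below any given level within any given time and stays there until $T$.

## 5 A fund with many members

Let $\Gamma^1,\Gamma^2,\dots$, each with its own filtration, be identically distributed and independent of each other and of $W$. Assume that $\Gamma^1$ satisfies (A1) and (A2), with $E[\Gamma^1(T)]>0$. Let $\Delta_N(\eta)$ be the loss for $\Gamma=N^{-1}\sum_{i\le N}\Gamma^i$, with the joint filtration. The variance of $\Xi$ is then of order $1/N$.

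**Corollary 5.1.** *For every $\eta>0$ we have $\inf_N\Delta_N(\eta)>0$. As $\eta\to0$, uniformly in $N$,*

$$\frac{\Delta_N(\eta)}{y_0}\sim\frac{\eta\,E[\Gamma^1(T)]}{\log(1/\eta)}\cdot\frac{e^{a\alpha\sqrt T-a^2T/2}}{2a^2}\int_0^\infty s^2e^s\,\bar\Phi\Big(\alpha+\frac s{a\sqrt T}\Big)ds,\tag{5.1}$$

*where $\bar\Phi(\alpha)=P(X^*=0)$.*

*Proof.* The average satisfies (A1) by independence, and (A2) with the same constants. In Propositions 3.3 and 3.4, $dm$ may be replaced by its mean, which does not depend on $N$. By Lemma 2.3, the convergence in Theorem 4.3 is therefore uniform in $N$. Evaluating $\mathcal C$ with $P(Y(T)>\bar ye^s)=\bar\Phi(\alpha+s/(a\sqrt T))$ gives (5.1).

Now fix $\eta$. The lower pair and the bound in Proposition 3.3 do not depend on $N$. Substituting $t=T-s/h^2$ shows that the first term of that bound is asymptotic to a positive multiple of $h^{-2}$ as $h\to\infty$. It exceeds $C\bar\Phi(h)$ for large $h$. □

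Since $y_0$ is the marginal utility of capital, (5.1) expresses the loss in time-$T$ money. Preferences enter only through the ruin probability. This equals $\varepsilon$ when the VaR constraint binds and $X^*$ takes no values in $(0,L)$.

In the benchmark of Dong and Zheng (2020) with $\varepsilon=0.01$, we have $a^2\approx0.0206$, $T=40$ and $P(X^*=0)=0.01$. The factor after the dot in (5.1), including the integral, is then about $0.14$. The leading coefficient is modest in that example, but it is the same for every fund size.

## 6 Conclusions

We have measured the error of treating bounded random contributions as deterministic under loss aversion and trading and VaR constraints. For risks independent of the market, the classical exponent 2 holds up to the middle of the career and then falls as $T/t_*$. Under (A1) and (A2), the loss is $(\mathcal C+o(1))\eta/\log(1/\eta)$, and pooling independent, identically distributed members leaves $\mathcal C$ unchanged. We have not found the exact leading term for a risk that is revealed gradually and ends between $T/2$ and $T$. Unbounded contribution rates and stochastic market coefficients are also left open.

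## A Appendix

**Proof of Lemma 2.2.** The inequality "$\le$" is weak duality. For the converse, let $\mathcal R$ be the set of pairs $(p,w)$ such that $p\le P(Z\ge L)$ and $w\le E[U(Z)]$ for some random variable $Z\ge0$ on $\Omega\times[0,1]$ satisfying

$$\int_0^1Z(\cdot,s)\,ds\le X^\pi(T)\quad\text{for some }\pi\in\mathcal A.$$

The set $\mathcal R$ is convex: split $[0,1]$ in two and take the corresponding convex combination of strategies. Jensen's inequality, and lotteries on the endpoints of the chords of $U^c_\lambda$, give $\sup_{\mathcal R}(w+\lambda p)=\mathcal U_\eta(\lambda)<\infty$. By (2.2), $\mathcal R$ contains a point with $p>1-\varepsilon$. The separation theorem then yields

$$\min_{\lambda\ge0}\{\mathcal U_\eta(\lambda)-\lambda(1-\varepsilon)\}=\sup\{w:(p,w)\in\mathcal R,\ p>1-\varepsilon\}.$$

It remains to approximate such points without the extra randomization. Let $Z$ and $\pi$ be as above. Truncating at a large level above $L$, we may assume that $Z$ is bounded. Fix $\delta\in(0,1)$, and take $t<T$ so close to $T$ that $\eta(\Xi-m(t))\le\delta x$. Use $(1-\delta)\pi$ up to $t$. The available capital is then

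$$x+(1-\delta)G^\pi(t)+\eta m(t)\ge(1-\delta)\big(x+G^\pi(t)+\eta M(t)\big)\ge(1-\delta)E^Q[Z\mid\mathcal F_t].$$

Let $\nu$ be the conditional $Q$-law of $Z$ given $\mathcal F_t$, and mix it with the point mass at zero in proportions $1-\delta$ and $\delta$. Let $Z'$ be the quantile function of this mixture, evaluated at $1-\bar\Phi((B(T)-B(t))/\sqrt{T-t})$. This claim is bounded, nondecreasing in $B(T)-B(t)$, and affordable. Its hedge is admissible, because the quadratic variation of a bounded $Q$-martingale has moments of all orders. The resulting terminal wealth is at least $Z'$.

For every bounded measurable $\chi$,

$$E^Q[\chi(Z')/H(t)]=(1-\delta)E^Q[\chi(Z)/H(t)]+\delta\chi(0).$$

Since $1/H(t)\to1/H(T)$ in $L^1(Q)$, we obtain $E[\chi(Z')]\to(1-\delta)E[\chi(Z)]+\delta\chi(0)$ as $t\uparrow T$. Apply this to the nondecreasing functions $U$ and $1_{[L,\infty)}$, which are bounded on the relevant range, and let $\delta\downarrow0$. Every $(p,w)\in\mathcal R$ with $p>1-\varepsilon$ therefore has $w\le\mathcal V_\eta(x)$. □

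## References

[1] Aiyagari, S. R. (1994). Uninsured idiosyncratic risk and aggregate saving. *Quarterly Journal of Economics*, 109, 659–684.

[2] Anthropelos, M., Kardaras, C., & Stefanakis, C. (2026). Log-optimality with small liability stream. arXiv:2601.14139.

[3] Basak, S., & Shapiro, A. (2001). Value-at-risk-based risk management: optimal policies and asset prices. *Review of Financial Studies*, 14, 371–405.

[4] Berkelaar, A. B., Kouwenberg, R., & Post, T. (2004). Optimal portfolio choice under loss aversion. *Review of Economics and Statistics*, 86, 973–987.

[5] Cairns, A. J., Blake, D., & Dowd, K. (2006). Stochastic lifestyling: optimal dynamic asset allocation for defined contribution pension plans. *Journal of Economic Dynamics and Control*, 30, 843–877.

[6] Carpenter, J. N. (2000). Does option compensation increase managerial risk appetite? *Journal of Finance*, 55, 2311–2331.

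[7] Carroll, C. D. (1997). Buffer-stock saving and the life cycle/permanent income hypothesis. *Quarterly Journal of Economics*, 112, 1–55.

[8] Dong, Y., & Zheng, H. (2020). Optimal investment with S-shaped utility and trading and Value at Risk constraints: an application to defined contribution pension plan. *European Journal of Operational Research*, 281, 341–356.

[9] El Karoui, N., & Jeanblanc-Picqué, M. (1998). Optimization of consumption with labor income. *Finance and Stochastics*, 2, 409–440.

[10] Feng, Y., Li, W., Xu, M., & Wei, P. (2026). Optimal life insurance decision in mean-variance DC management with mortality improvements. arXiv:2608.04532.

[11] He, H., & Pagès, H. F. (1993). Labor income, borrowing constraints, and equilibrium asset prices. *Economic Theory*, 3, 663–696.

[12] Henderson, V. (2002). Valuation of claims on nontraded assets using utility maximization. *Mathematical Finance*, 12, 351–373.

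[13] Kahneman, D., & Tversky, A. (1979). Prospect theory: an analysis of decision under risk. *Econometrica*, 47, 263–292.

[14] Kramkov, D., & Sîrbu, M. (2006). Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. *Annals of Applied Probability*, 16, 2140–2194.

[15] Larsen, K., Soner, H. M., & Žitković, G. (2020). Conditional Davis pricing. *Finance and Stochastics*, 24, 565–599.

[16] Reichlin, C. (2013). Utility maximization with a given pricing measure when the utility is not necessarily concave. *Mathematics and Financial Economics*, 7, 531–556.

[17] Segal, U., & Spivak, A. (1990). First order versus second order risk aversion. *Journal of Economic Theory*, 51, 111–125.
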